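# WHEN DOES THE ADAPTIVE NONMONOTONE LINE SEARCH CONVERGE WITHOUT ROUNDING ERRORS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dai–Zhang line search resets its reference value after $L$ iterations without a new best value. Cheng and Dai (2012) built the spectral residual method ANSRM on it, and their convergence proof appeals to machine precision. We study ANSRM and the Dai–Zhang gradient method in exact arithmetic, on Lipschitz, strongly monotone problems and with backtracking by safeguarded interpolation. Each method converges on all such problems if and only if $L=1$. In dimension $n\ge3$, the gradient method converges from every starting point for a generic objective if and only if $L\le3$. ANSRM fails on an open set of problems and starting points for every $L\ge3$, including its default $L=3$. If $L\ge2$ and best values are compared with relative precision $\epsilon$, ANSRM needs in the worst case $\Theta(1/\epsilon)$ iterations to reduce a large squared residual by the factor $0.4$. This order is attained on $2\times2$ linear systems with condition number one.

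**Key words:** *nonlinear equations, spectral residual method, nonmonotone line search, generic convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30*

## 1 Introduction

This paper examines the adaptive nonmonotone spectral residual method (ANSRM) of Cheng and Dai [3] for the system

$$F(x)=0. \tag{1.1}$$

We assume throughout that $F:R^n\to R^n$ is continuously differentiable and that, for some $0<\mu\le\Lambda$ and all $x,y$,

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\Lambda\|x-y\|. \tag{1.2}$$

Spectral methods use the stepsize of Barzilai and Borwein (BB) [1]. For recent work on strictly convex quadratics, see [14, 15]. Other problems call for a safeguard. Burdakov *et al.* [2] gave a strongly convex function on which the BB method cycles through four points. In one dimension the method is the secant method, and Garijo and Jarque [7] showed that it has no cycles of period two or three but can have attracting cycles of period four.

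The DF-SANE method [11] safeguards the iteration by comparing trial values with the largest recent value $f_{max}$, as in [9], and allowing a summable increase, as in [13]. ANSRM replaces $f_{max}$ by the adaptive reference value $f_r$ that Dai and Zhang [6] introduced for their adaptive two-point stepsize gradient method (ATSG). A related rule appears in [4]. The value $f_r$ is reset after $L$ iterations without a new best value.

The convergence proof in [3] must therefore exclude runs in which new best values keep arriving and no reset occurs. It does so by treating every strict decrease as a decrease by at least the machine precision. The variants in [5, 10] avoid this step by demanding a fixed minimum improvement, which forces $f_r\le f_{max}$ infinitely often. To our knowledge, it has not been asked whether the original rule really needs rounding errors. We find that it does, and that the extent of the failure depends sharply on $L$. For the methods specified in Section 2, in exact arithmetic and under (1.2), we prove the following.

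| | $L=1$ | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|---|
| ATSG | always converges | can fail; converges generically if $n\ge3$ | can fail; converges generically if $n\ge3$ | fails on an open set |
| ANSRM | always converges | can fail on a $3\times3$ linear system | fails on an open set | fails on an open set |

The open sets consist of pairs of a problem and a starting point, and they exist in every dimension. We also show that the guarantee supplied by a precision $\epsilon$ is an iteration bound of order $1/\epsilon$, and that this order is sharp for ANSRM when $L\ge2$.

Section 2 states the two methods. Section 3 contains the positive results and Section 4 the counterexamples. The last section discusses what remains open.

## 2 The Adaptive Nonmonotone Methods

For ANSRM, the merit function is $f=\|F\|^2$, and numbers $\eta_k\ge0$ with $\sum_k\eta_k\le\eta<\infty$ are given. For ATSG, we have $F=\nabla f$ and $\eta_k=0$, and we normalize $\min f=0$. Write $F_k=F(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. Both methods use

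$$\alpha_1=1,\qquad \alpha_{k+1}=\frac{s_k^Ts_k}{s_k^T(F_{k+1}-F_k)}\in[1/\Lambda,1/\mu]. \tag{2.1}$$

Let $\gamma=10^{-4}$. A trial point $z=x_k-t\alpha_kF_k$ *passes against* a number $r$ if

$$f(z)\le r+\eta_k-\gamma t^2f_k\quad\text{(ANSRM)},\qquad f(z)\le r-\gamma t\alpha_k\|F_k\|^2\quad\text{(ATSG)}. \tag{2.2}$$

A *backtrack* multiplies a rejected $t$ by the projection onto $[0.1,0.5]$ of the interpolation ratio

$$q=\frac{|t|f_k}{f(z)+(2|t|-1)f_k}\quad\text{(ANSRM)},\qquad q=\frac{D}{2(f(z)-f_k+D)}\quad\text{(ATSG)}, \tag{2.3}$$

where $D=F_k^T(x_k-z)$. These numerical constants are those of [3].

The remaining parameters are arbitrary: integers $P>M>L\ge1$ with $M\ge3$, and numbers $\gamma_1,\gamma_2\ge1$. The choice in [3] is $(L,M,P)=(3,8,40)$. The *window* at iteration $k$ consists of the indices $\max(1,k-M+2),\dots,k$, and $f_{max}$ is the largest $f_j$ in the window.

**Algorithm 2.1.** Given $x_1$ and $\epsilon\in[0,1)$, set $l=p=0$ and $f_{min}=f_c=f_r=f_1$. Repeat for $k=1,2,\dots$ while $F_k\ne0$.

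**Step 1** (*Reset*). If $l=L$, set $l:=0$, and set $f_r:=f_c$ if $f_{max}-f_{min}>\gamma_1(f_c-f_{min})$ and $f_r:=f_{max}$ otherwise.

**Step 2** (*Adjust*). If $p>P$, $f_{max}>f_k$ and $f_r-f_k\ge\gamma_2(f_{max}-f_k)$, set $f_r:=f_{max}$. Then, in all cases, set $f_r:=\max\{f_r,f_k\}$.

**Step 3** (*First trials*). Test $t=1$, and for ANSRM next $t=-1$, against $f_r$. If a trial passes, take it as $x_{k+1}$, set $p:=p+1$ and go to Step 5.

**Step 4** (*Backtrack*). Set $p:=0$. Backtrack and test against $\min\{f_r,f_{max}\}$ until a trial passes, and take it as $x_{k+1}$. In each round ANSRM backtracks both values of $t$ and tests the positive one first.

**Step 5** (*Record*). If $f_{k+1}<(1-\epsilon)f_{min}$, call $x_{k+1}$ a *record*, and set $f_{min}:=f_c:=f_{k+1}$ and $l:=0$. Otherwise set $l:=l+1$ and $f_c:=\max\{f_c,f_{k+1}\}$.

The published rule has $\epsilon=0$, which we assume unless stated otherwise. A positive $\epsilon$ models the precision of the comparison.

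We have made two small changes to [3]. First, the slack $\eta_k$ can produce $f_k>f_r$, and then backtracking need not terminate. The last assignment in Step 2 prevents this. Second, we omit the safeguard $\alpha_k\in[10^{-10},10^{10}]$, which is idle when $10^{-10}\le\mu\le\Lambda\le10^{10}$. Neither change affects our counterexamples, in which $f_k\le f_r$ and $\alpha_k\in[1/2,50]$ throughout.

## 3 Convergence Analysis

A run *fails* if it is infinite and $f_k$ does not tend to zero. By (1.2), every other run reaches the solution or converges to it.

**Lemma 3.1.** *There are positive constants $J,c,C$, depending only on $\mu$ and $\Lambda$, such that each iteration has at most $J$ rounds of backtracking and*

$$f_{k+1}\le Cf_k,\qquad f_{k+1}\le r+\eta_k-cf_k, \tag{3.1}$$

*where $r$ is the number against which $x_{k+1}$ passed.*

*Proof.* We always have $r\ge f_k$. For $a>0$, (1.2) gives $f(x_k-aF_k)\le(1-2\mu a+\Lambda^2a^2)f_k$ for ANSRM, and $f(x_k-aF_k)\le f_k-a(1-\Lambda a/2)\|F_k\|^2$ for ATSG. By (2.1), all positive $t$ below a constant therefore pass. This gives $J$, and the accepted $t$ satisfies $|t|\ge10^{-J}$.

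Now (3.1) follows from (2.2) and $\|F_{k+1}\|\le(1+\Lambda\alpha_k)\|F_k\|$. For ATSG we also use $2\mu f\le\|F\|^2\le2\Lambda f$. □

Put $E_k=\sum_{j\ge k}\eta_j$. Part (a) below is a quantitative form of the remedy in [5, 10].

**Theorem 3.2.** *Assume (1.2). The following hold for both methods.*

*(a) Let $\epsilon>0$ and $0<\tau<f_1$, and let $k_\tau$ be the first index with $E_k\le\tau/2$. Then $f_k\le\tau$ for some*

$$k\le k_\tau+\frac{C_1}{\epsilon}\log\frac{2(f_1+\eta)}{\tau}, \tag{3.2}$$

*where $C_1$ depends only on $\mu,\Lambda,L,M$.*

*(b) If $\epsilon=0$ and a run fails, then from some point on any $L$ consecutive iterates contain a record, and the record values decrease to a limit $f^*>0$.*

*(c) If $\epsilon=0$ and $L=1$, no run fails.*

*Proof.* Let $r_k$ be the value of $f_r$ after Step 2. Let $U_k$ be the maximum of $r_k+E_k$ and the numbers $f_j+E_j$ with $j$ in the window. By (3.1), $f_{k+1}+E_{k+1}\le U_k$. Whenever $f_r$ changes, its new value is at most $f_{max}$. Hence $U_k$ is nonincreasing, and $f_k\le U_k\le f_1+\eta$.

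The two inequalities in (3.1) also give $(1+c/C)f_{j+1}\le r_j+\eta_j\le U_j-E_{j+1}$. With $\theta=(1+c/C)^{-1}$, this reads

$$f_{j+1}+E_{j+1}\le\theta U_j+(1-\theta)E_{j+1}.$$

If iteration $k'$ has a reset, then $r_{k'}\le f_{max}$, so $U_{k'}$ is attained in the window. Consequently

$$U_{k'}\le\theta U_k+(1-\theta)E_k\qquad\text{whenever } k\le k'-M. \tag{3.3}$$

(a) Suppose that $f_k>\tau$ for all $k\le N$. These iterates contain at most $\epsilon^{-1}\log(f_1/\tau)$ records. Consider every $M$th reset in $[k_\tau,N]$. From one to the next, $U_k-\tau/2$ is multiplied by at most $\theta$, yet it stays above $\tau/2$. So that interval contains $O(M\log(2(f_1+\eta)/\tau))$ resets. Any $L+1$ consecutive iterations contain a record or a reset, and (3.2) follows.

(b) If there are infinitely many resets, (3.3) gives $U_k\to0$. So a failing run has finitely many, and eventually any $L$ consecutive iterates contain a record. Then $f_k\le\max(1,C)^Lf_{min}$, so $f_{min}$ cannot tend to zero.

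(c) By (b), in a failing run $f_k$ eventually decreases strictly to $f^*>0$. Since $M\ge3$, we get $f_{max}>f_k$ and $f_{max}\to f^*$. By (3.1), Step 4 then occurs only finitely often, so eventually $p>P$. Step 2 now ensures that $r_k\le f_k+\gamma_2(f_{max}-f_k)$. Passing to the limit in (3.1) gives $f^*\le(1-c)f^*$, a contradiction. □

If $f_r$ is always $f_{max}$, as in DF-SANE, then (3.3) holds for every $k'$. In that case (3.2) holds without the factor $1/\epsilon$.

The rest of this section concerns ATSG. Fix $f_0$ whose gradient satisfies (1.2). Let $\mathcal B$ be the open ball of radius $\mu$ about zero in the Banach space of $C^2$ functions with finite norm $\sup(|h|+\|\nabla h\|+\|\nabla^2h\|)$. For $h\in\mathcal B$, the gradient of $f_0+h$ satisfies (1.2) with other constants.

**Theorem 3.3.** *Let $n\ge3$ and $L\le3$. For every $h$ in a dense $G_\delta$ subset of $\mathcal B$, ATSG applied to $f_0+h$ converges from every starting point.*

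We need three lemmas. For a finite collection $X$ of numbers and vectors, let $\mathbb Q(X)$ be the field generated by their coordinates, and let $\operatorname{td}(X)$ be its transcendence degree over $\mathbb Q$. The first lemma is a $C^2$ version of the generic transcendence condition used by Le Gal [12].

**Lemma 3.4.** *For every $h$ in a dense $G_\delta$ subset of $\mathcal B$, the function $f=f_0+h$ satisfies*

$$\operatorname{td}\big(z_i,f(z_i),\nabla f(z_i):1\le i\le m\big)\ge m(n+1) \tag{3.4}$$

*for all $m$ and all distinct $z_1,\dots,z_m\in R^n$.*

*Proof.* If (3.4) fails, the tuple lies in a real algebraic set $V$ defined over $\mathbb Q$ with $\dim V<m(n+1)$, and the $z_i$ lie in disjoint closed rational balls $B_i$. There are countably many choices of $V$ and the balls. For each choice, the set of $h$ admitting such a tuple is closed, by compactness. By Baire's theorem it suffices to show that this set has empty interior.

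Using fixed cutoff functions, add $b_i+c_i^Tz$ to $f$ near $B_i$. The new function realizes a point $(z_i,u_i,v_i)_{i\le m}$ of $V$ with $z_i\in B_i$ only if

$$c_i=v_i-\nabla f(z_i),\qquad b_i=u_i-f(z_i)-c_i^Tz_i.$$

So the bad parameters lie in a locally Lipschitz image of $V$, which is a null set in $R^{m(n+1)}$. Arbitrarily small parameters avoid it. □

An *orbit* is a sequence $(y_j)_{j\in\mathbb Z}$ with $g_j=\nabla f(y_j)\ne0$ and

$$s_j=y_{j+1}-y_j=-a_jg_j,\qquad a_j=t_j\alpha_j.$$

Here $\alpha_j$ is the BB quotient (2.1) of $y_{j-1},y_j$, and $t_j\in(0,1]$ arises from $1$ by finitely many backtracks. No acceptance test is imposed. Strong convexity keeps the denominator in (2.3) positive. Substituting $g_j=-s_j/a_j$ in (2.1) gives

$$\frac{a_{j+1}}{a_j}=t_{j+1}+\frac{s_j^Ts_{j+1}}{\|s_j\|^2}. \tag{3.5}$$

**Lemma 3.5.** *An orbit cannot return to a point in one or two steps. If $y_3=y_0$, then $a_3<a_0$.*

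*Proof.* We have $s_0\ne0$, and $s_1=-s_0$ would give $a_1/a_0=t_1-1\le0$.

Suppose that $s_0+s_1+s_2=0$. With indices modulo 3, put

$$\pi_j=1+\frac{s_j^Ts_{j+1}}{\|s_j\|^2}=-\frac{s_j^Ts_{j+2}}{\|s_j\|^2}.$$

Then $\pi_0\pi_1\pi_2$ is the product of the cosines of the angles of a possibly degenerate triangle, so it is less than $1$. By (3.5), $0<a_1/a_0\le\pi_0$ and $0<a_2/a_1\le\pi_1$. Therefore

$$\frac{a_0}{a_3}\ge\frac{a_0}{\alpha_3}=a_0\frac{s_2^T(g_0-g_2)}{\|s_2\|^2}=\frac{a_0}{a_2}+1-\pi_2\ge1+\frac{1-\pi_0\pi_1\pi_2}{\pi_0\pi_1}>1.\qquad\square$$

Consider a piece $y_0,\dots,y_N$ of an orbit. Let $Y$ be its set of points, let $m=|Y|$, and let $v$ be the number of distinct values of $f$ on $Y$. Let $W$ be the set of trial points outside $Y$ from which one of these $N$ steps backtracks with $q\in(0.1,0.5)$.

Each point of $W$ lies on a line through two points of $Y$. Thus $\operatorname{td}(Y,W)\le\operatorname{td}(Y)+|W|$, and

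$$\Delta:=nm+|W|-\operatorname{td}(Y,W)\ \ge\ nm-\operatorname{td}(Y)\ \ge0. \tag{3.6}$$

**Lemma 3.6.** *If $f$ satisfies (3.4), then $\Delta+m-v\le n+1$. If also $y_N=y_0$, then $\Delta+m-v\le1$.*

*Proof.* Let $K=\mathbb Q(Y,W)$. We first show that every trial point has coordinates in $K$, working backwards through a step from its accepted point. Each earlier trial point either belongs to $Y\cup W$, or is followed by a backtrack with the rational factor $0.1$ or $0.5$. In both cases its coordinates lie in $K$. So all backtracking factors, and $t_0,\dots,t_{N-1}$, lie in $K$.

By (3.5), the gradients $g_0,\dots,g_{N-1}$ have coordinates in $K(a_0)$. Solving (2.3) for $f(z)$ shows that $f(z)\in K(a_0,f(Y))$ for $z\in W$. Only $g_N$ and the gradients on $W$ remain. Applying (3.4) to $Y\cup W$ gives

$$(m+|W|)(n+1)\le\operatorname{td}(Y,W)+1+v+n|W|+n.$$

This is the first claim. If $y_N=y_0$, the last term, which accounts for $g_N$, can be dropped. □

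*Proof of Theorem 3.3.* Let $f=f_0+h$ satisfy (3.4), and suppose that a run fails. Adding a constant to $f$ does not change the run, so Theorem 3.2(b) applies with $f^*>\min f$.

*A limiting orbit.* The iterates are bounded, their gradients are bounded away from zero, and each iteration has at most $J$ backtracks. Choose $k_i\to\infty$ so that, for every $j\in\mathbb Z$, the points $x_{k_i+j}$ converge and the number of backtracks at iteration $k_i+j$ is eventually constant. By continuity, the limits $y_j$ form an orbit. Call $y_j$ *low* if $f(y_j)=f^*$. Any $L$ consecutive terms contain a low point.

*The orbit visits finitely many points.* By Lemma 3.6, there are at most $n+2$ distinct low points. All successors of a given point $y$ lie on one line through $y$. If a piece contains $y$ and $d$ distinct successors of it, (3.6) gives $\Delta\ge(d-1)(n-1)$. So $d$ is bounded. Every term is reached from a low point in fewer than $L$ steps, which proves the claim.

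Hence some pair $(y_{j-1},y_j)$ with $y_j$ low occurs twice. Repeating the segment between these occurrences gives a periodic orbit in which any $L$ consecutive terms still contain a low point. We work with this orbit and let $N$ be its least period. The numbers $a_j$ and $t_j$ are determined by the points, so they also have period $N$.

*Case 1: there is only one low point.* The orbit returns to it at intervals of at most three steps. By Lemma 3.5, $a_j$ decreases strictly at every return. This contradicts periodicity.

*Case 2: there are at least two low points.* For a full period we have $m-v\ge1$, so Lemma 3.6 gives $\Delta=0$. By (3.6), the coordinates of $Y$ are algebraically independent. Since $n\ge3$, no three points of $Y$ are collinear and no four are coplanar. In particular each point has only one successor. So $N=m$, and $N\ge3$ by Lemma 3.5.

The lines carrying different steps can meet only in $Y$. Each $z\in W$ therefore belongs to a unique step, say $z=y_j+\xi_zs_j$. The coordinates of $Y$ and the $\xi_z$ are $nm+|W|$ generators of $\mathbb Q(Y,W)$. Since $\Delta=0$, they are algebraically independent.

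Each $t_j$ lies in $\mathbb Q(\xi_z:z\in W)$. Indeed, no trial point before the accepted one lies in $Y$, so the backward argument of Lemma 3.6 applies to the coordinate along the line of step $j$.

Multiplying (3.5) over a period gives

$$\prod_{j=0}^{N-1}\Big(t_{j+1}+\frac{s_j^Ts_{j+1}}{\|s_j\|^2}\Big)=1. \tag{3.7}$$

The coordinates of $Y$ are algebraically independent over a field containing all $t_j$. So (3.7), with these $t_j$ fixed, holds for *every* closed polygon with $N$ distinct vertices. But we can choose a polygon with $s_1=-t_1s_0+w$, where $0\ne w\perp s_0$. Its first factor vanishes, a contradiction. □

## 4 Counterexamples

In each example we prescribe which trials are accepted and analyze the resulting sequence. We then check that the tests make exactly these decisions when $f_r=f_1$, and that $l<L$ and $p\le P$ throughout. By induction, $f_r$ never changes and the sequence is the actual run. Note that $P\ge4$.

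We begin with linear systems. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 4.1.** *Let $L\ge2$ and*

$$F(x)=\frac23\begin{pmatrix}1&-\sqrt\varphi&0\\ \sqrt\varphi&1&0\\0&0&2\end{pmatrix}x.$$

*For a nonempty open set of starting points, ANSRM has $f_k>f_1/2$ for all $k$.*

This matrix is normal, its condition number is $2/\varphi<1.24$, and (1.2) holds with $\mu=2/3$. Thus Theorem 3.1 of [3] does not extend to exact arithmetic.

*Proof.* Let $X_k$ be the sum of squares of the first two components of $F_k$, and write $f_k=X_k(1+\rho_k)$. Take any $x_1$ with $f_1>10\eta$ and with $\rho_1>0$ sufficiently small. (For the sequence $\eta_k=\|F_1\|/(1+k)^2$ of [3], the first condition can be replaced by $\|F_1\|>10$.)

A step with $b=\frac23t\alpha_k$ multiplies the squared third component by $(1-2b)^2$, and it multiplies $X_k$ by

$$\chi(b)=(1-b)^2+\varphi b^2=\varphi^{-1}+\varphi^2(b-\varphi^{-2})^2.$$

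Also $\frac23\alpha_k=(1+\rho_{k-1})/(1+2\rho_{k-1})$ for $k\ge2$. We accept $t=1$ for odd $k$ and the first positive backtracked trial for even $k$. Then $b_1=2/3$. Since $1/(1+\varphi)=\varphi^{-2}\in(0.1,0.5)$, we get

$$b_k=\varphi^{-2}+O(\rho_{k-1}+\rho_k)\quad(k\text{ even}),\qquad b_k=1-\rho_{k-1}+O(\rho_{k-1}^2)\quad(k\ge3\text{ odd}).$$

So $\rho_{k+1}/\rho_k$ equals $1/(1+4\varphi)$ for $k=1$, is close to $\varphi^{-5}$ for even $k$, and is close to $\varphi^{-1}$ for odd $k\ge3$. By induction it lies in $[0.05,0.7]$ for all $k$. For odd $k\ge3$ it follows that

$$X_{k+2}/X_k=\chi(b_k)\chi(b_{k+1})=1-2\rho_{k-1}+O(\rho_{k-1}^2)<1. \tag{4.1}$$

Since $\rho_{k+2}<\rho_k$, we obtain $f_3>f_5>\cdots$. Since $\sum_k\rho_k=O(\rho_1)$, we also have, uniformly in $k\ge2$,

$$f_k/f_1=\begin{cases}\chi(2/3)+O(\rho_1),&k\text{ even},\\ \chi(2/3)/\varphi+O(\rho_1),&k\text{ odd}.\end{cases}$$

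The two constants are $0.830\ldots$ and $0.513\ldots$.

It remains to check the tests. For even $k$ we use only $0.7f_1\le f_k\le0.9f_1$. The first trials have values close to $\varphi f_k$ and $(4+\varphi)f_k$. Both exceed $1.6f_k>f_1+\eta$, so both are rejected. The backtracked trial has value below $0.7f_k$ and passes. For odd $k$, the first trial has value at most $0.9f_1$ and passes. The records are $x_2,x_3,x_5,x_7,\dots$, so $l\le1$ and $p\le1$. □

Rounding errors do not remove the difficulty.

**Theorem 4.2.** *There are absolute constants $K,\delta_0>0$ with the following property. Let $L\ge2$, $0<\delta\le\delta_0$, $0\le\epsilon\le\delta/K$ and*

$$F(x)=\frac23\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix}x,\qquad\omega^2=\varphi-\delta.$$

*From every $x_1$ with $f_1>10\eta$, ANSRM has $f_k>0.4f_1$ for all $k\le1/(4\delta)$. This remains true if each arithmetic operation commits a relative error of at most $\epsilon$.*

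*Proof.* Prescribe the same decisions as before. In exact arithmetic, $f_2/f_1=(1+4\omega^2)/9$, and $\alpha_k=3/2$ for $k\ge2$. Even steps multiply $f$ by $\omega^2/(1+\omega^2)$, and later odd steps multiply it by $\omega^2$.

The matrix is a multiple of a rotation. Along these steps the norms of $x_k$, $x_{k+1}$, $s_k$ and $F_{k+1}-F_k$ are comparable, and $s_k^T(F_{k+1}-F_k)=\frac23\|s_k\|^2$. Rounding therefore changes $\alpha_k$, $q$ and each one-step ratio by $O(\epsilon)$. This bound is uniform in $k$, because the exact values of these quantities do not depend on the stored iterates. Hence, for $k\ge2$,

$$\frac{f_{k+2}}{f_k}=\frac{\omega^4}{1+\omega^2}+O(\epsilon)=1-\frac{\sqrt5}{\varphi^2}\,\delta+O(\delta^2+\epsilon).$$

Here $\sqrt5/\varphi^2=0.854\ldots$. For large $K$ and small $\delta_0$, the ratio lies in $[1-\delta,1-\delta/2]$, and $x_3,x_5,\dots$ are records.

For even $k\le1/(4\delta)$ we get $0.7f_1<\frac78f_2\le f_k<0.9f_1$. So the tests are decided as in Theorem 4.1, with fixed margins. The odd values exceed $0.6\cdot0.7f_1$. □

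Take $\delta=K\epsilon$ and $\tau=0.4f_1$, so that $k_\tau=1$. Theorems 3.2(a) and 4.2 then show that the worst-case iteration count has order exactly $1/\epsilon$. On the same systems, DF-SANE with any fixed $M$ achieves this reduction in a number of iterations bounded independently of $\delta$.

The linear examples are finely tuned. We now show that failure can also be stable under perturbation of the problem.

**Theorem 4.3.** *Let $n\ge1$.*

*(a) Let $L\ge3$ and fix $\eta$. There are a smooth gradient map $F$ satisfying (1.2) and a point $x_1$ such that ANSRM fails for all maps sufficiently close to $F$ in the $C^1$ norm and all starting points sufficiently close to $x_1$.*

*(b) There are a smooth $f$, whose gradient satisfies (1.2), and a nonempty open set of starting points from which ATSG fails for every $L\ge2$. If $L\ge4$, this persists for all functions sufficiently close to $f$ in the $C^2$ norm.*

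An attracting cycle is not enough for the proof, since the approach to it must keep producing records. The next lemma provides this.

**Lemma 4.4.** *Let $R$ be a $C^1$ map near a fixed point $\bar w$, with $R'(\bar w)=e\nu^T$ and $\lambda=\nu^Te\in(0,1)$. Let finitely many $C^1$ functions $\psi_i$ satisfy $\nabla\psi_i(\bar w)=c_i\nu$ with $c_i>0$. Let $w_0=\bar w+\xi d+o(\xi)$ with $\nu^Td>0$, and put $w_{j+1}=R(w_j)$ and $\ell_j=\nu^T(w_j-\bar w)$.*

*Given $\zeta>0$, for every sufficiently small $\xi>0$ and all $j$,*

$$\|w_j-\bar w\|<\zeta,\quad \ell_j>0,\quad\Big|\frac{\ell_{j+1}}{\ell_j}-\lambda\Big|<\zeta,\quad\Big|\frac{\psi_i(w_j)-\psi_i(\bar w)}{\ell_j}-c_i\Big|<\zeta. \tag{4.2}$$

*For each such $\xi$, (4.2) persists under small perturbations of $w_0$ and $C^1$-small perturbations of $R$ and the $\psi_i$, with $\bar w$ replaced by the nearby fixed point. For small $\zeta$, each sequence $\psi_i(w_j)$ is strictly decreasing.*

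*Proof.* The fixed point persists and moves continuously, because $I-e\nu^T$ is invertible. Fix $A>\max\{\|e\|/\lambda,\|d\|/\nu^Td\}$. On a small ball, and for small perturbations, all derivatives are within a prescribed $\zeta'$ of those given at the fixed point. If $w_j$ is in this ball and $0<\|w_j-\bar w\|\le A\ell_j$, then

$$\|w_{j+1}-\bar w-\ell_je\|\le\zeta'A\ell_j,\qquad|\psi_i(w_j)-\psi_i(\bar w)-c_i\ell_j|\le\zeta'A\ell_j.$$

For small $\zeta'$ this gives the ratio bounds in (4.2), together with $0<\ell_{j+1}<\ell_j$ and $\|w_{j+1}-\bar w\|\le A\ell_{j+1}$. For small $\xi$ we have $\|w_0-\bar w\|<A\ell_0$ with $A\ell_0$ small, and this survives small perturbations. Induction proves (4.2). The last claim holds once $(c_i+\zeta)(\lambda+\zeta)<c_i-\zeta$. □

*Proof of Theorem 4.3.* Both examples have the form

$$F(x)=\sigma\big(G(x^{(1)}),\,\kappa x^{(2)},\dots,\kappa x^{(n)}\big),$$

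where $\sigma,\kappa>0$ and $G$ is smooth, with $G'$ between two positive constants. Such a $G$ can take any increasing values and any positive derivatives at finitely many points.

Identify the first axis with $R$. After consecutive iterates $u,v$ on this axis, the trial with $t=1$ is the zero $S(u,v)$ of the chord of $G$ through $u$ and $v$. If that chord has slope $m$, then

$$\frac{\partial S}{\partial u}=\frac{G(v)}{G(v)-G(u)}\Big(1-\frac{G'(u)}{m}\Big), \tag{4.3}$$

and symmetrically in $v$. Perturbations off the axis affect (2.1) only to second order, and a step multiplies them by $1-t\kappa/m$.

In both parts, $R$ maps a pair $(u,v)$ of consecutive iterates near $(1,0)$ to the pair $(u',v')$ one cycle later. The vector $\nu$ extracts the first coordinate of $v$. Dots denote first-order variations along the axis.

(a) Put $b=11/9$, $\sigma=(2b-1)/(2b(b+1))$ and $\kappa=10b$. Prescribe the following data, where blank entries are arbitrary positive numbers.

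| $x$ | $-1$ | $0$ | $1$ | $b$ | $2b$ | $2b+1$ |
|---|---|---|---|---|---|---|
| $G$ | $-H$ | $b$ | $b+1$ | $b(b+1)$ | $2b(b+1)$ | $H$ |
| $G'$ | | $0.1$ | $1$ | | $1/\sigma$ | |

Choose $H>0$ with $\sigma^2H^2>10(f(2b)+\eta)$. From $x_1=2b$, the first trials give $x_2=1$ and $x_3=0$. With $f_r=f_1$, the following cycle ensues.

- From $0$, the trial $S(1,0)=-b$ is rejected. The reverse trial $b$ passes, since $f(b)=f_1/4$.
- From $b$, the trials $S(0,b)=-1$ and $2b+1$ are rejected, and $q<0.1$. The backtracked point $b-0.1(b+1)=1$ passes, since $f(1)=f(b)/b^2$.
- From $1$, the trial $S(b,1)=0$ passes.

These decisions have positive margins, so they are the same for nearby points and maps. On the axis, $R$ is given by

$$w=2v-S(u,v),\qquad u'=0.9w+0.1S(v,w),\qquad v'=S(w,u').$$

The three chord slopes are $1$, $b$ and $b+1$. By (4.3),

$$\dot w=(2-0.9(b+1))\dot v=0,\qquad\dot u'=\frac{b+1}{10b}\Big(1-\frac1{10b}\Big)\dot v,\qquad\dot v'=\frac{b^2}{b^2-1}\dot u'=0.505\,\dot v.$$

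The step from $b$ annihilates variations off the axis. Thus $R'=e\nu^T$ with $\lambda=0.505$. The gradient of $\psi_1=f(v)$ is a positive multiple of $\nu$.

Starting from $x_1=2b+\xi$ gives $x_2=1+o(\xi)$ and $x_3=\xi/(2b-1)^2+o(\xi)$. Fix a small $\xi>0$. By Lemma 4.4, the iterates stay near the cycle and $f_3>f_6>f_9>\cdots$, also for all nearby maps and starting points. Since $f(0)<f(1)<f(b)$, every third iterate is a record. So $l\le2<L$ and $p\le3$. As $f(0)>0$, all these runs fail.

(b) Let $b=1.504\ldots$ be the positive root of $19b^2-2b-40=0$, and put $\beta=(b+2)/(b+1)=1.399\ldots$. Then $b-\beta=b\beta/20$. Take $\sigma=1/(2\beta)$ and $\kappa=1$. Prescribe the following data, with $\vartheta>0$ to be chosen.

| $x$ | $-1-b$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| $G$ | $-b$ | $-\beta$ | $1$ | $\beta$ | $2\beta$ | $10$ |
| $G'$ | $1$ | $\vartheta$ | $1+\frac{b+1}{2b\beta}$ | $\frac1{b+1}$ | $2\beta$ | |

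Since $G(-1)<0<G(0)$, we can also arrange that $\int_{-1}^0G=0$. On the axis, $f$ equals $\sigma\Phi$ up to a constant, where $\Phi(x)=\int_0^xG$. Monotonicity of $G$ gives

$$\Phi(-1)=\Phi(0)=0,\qquad1<\Phi(1)<1.4,\qquad2.1<\Phi(-1-b)<2.3,$$

$$2.39<\Phi(2)<4.2,\qquad\Phi(19)>160.$$

From $x_1=2$, the first trials give $x_2=1$ and $x_3=0$. With $f_r=f_1$, the iterates then follow the cycle

$$0\to-1-b\to-1\to1\to0.$$

This is a variant, with one backtrack, of the four-cycles in [2, 7]. At $-1$, the trial $S(-1-b,-1)=19$ is rejected, and $q=10\beta/(\Phi(19)+20\beta)<0.1$. The backtracked point $1$ passes, because the previous iterate $-1-b$ is in the window. The other three steps are first trials, and they pass. In all accepted steps the decrease term in (2.2) is below $10^{-3}\sigma$, so every decision has a positive margin.

On the axis, $R$ is given by

$$w=S(u,v),\qquad z=S(v,w),\qquad u'=0.9z+0.1S(w,z),\qquad v'=S(z,u').$$

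The chord slopes are $1/(b+1)$, $1$, $\beta/20$ and $\beta$. By (4.3), $\dot u$ has no effect, and for $\dot v=1$ we get

$$\dot w=(b+2)\big(1-(b+1)G'(0)\big)<0,\qquad\dot z=-\frac1{2\beta},$$

$$\dot u'=0.9\dot z+\frac2b\Big(\frac{20}\beta-1\Big)\dot w+\frac2\beta\Big(1-\frac{20\vartheta}\beta\Big)\dot z,\qquad\dot v'=\frac12\Big(1-\frac\vartheta\beta\Big)\dot z+\frac{\dot u'}{2\beta}.$$

Thus $\dot v'$ is a strictly increasing affine function of $\vartheta$ and is negative at $\vartheta=0$. Choose $\vartheta>0$ with $\dot v'=1/4$. The step from $w$ annihilates variations off the axis, so $R'=e\nu^T$ with $\lambda=1/4$. The functions $\psi_1=f(v)$ and $\psi_2=f(z)$ have gradients $\sigma\nu$ and $\sigma\nu/2$. Starting from $2+\xi$ gives $x_2=1+o(\xi)$ and $x_3=\xi+o(\xi)$, so Lemma 4.4 applies.

Let $v_j$ and $z_j$ be the successive iterates near $0$ and $-1$. The other iterates have larger values of $f$. For the unperturbed function, $f(0)=f(-1)>\min f$. By (4.2), the values at $v_j$, $z_j$, $v_{j+1}$ exceed $f(0)$ by $\sigma\ell_j$ times numbers close to $1$, $1/2$, $1/4$. Hence

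$$f(v_0)>f(z_0)>f(v_1)>f(z_1)>\cdots.$$

So $l\le1$ and $p\le4$. The run fails for every $L\ge2$, as do the runs from nearby starting points.

For a perturbed function, $f(v_j)$ and $f(z_j)$ may have different limits, but each sequence still decreases strictly. Suppose that one of these iterates is a record and the next three iterates are not. Then the fourth belongs to the same sequence, so it is a record. Since $v_0$ is a record, $l\le3$ throughout, and the run fails for $L\ge4$. □

## 5 Conclusions and Discussion

For $L\ge2$, the appeal to machine precision in the analysis of the adaptive nonmonotone line search cannot be removed. Under (1.2) and for $n\ge3$, the value $L=3$ is the largest for which ATSG converges generically. The same value is not generically safe for ANSRM, whose reverse trial permits the three-cycles that Lemma 3.5 excludes for forward steps.

These results do not contradict the good numerical performance reported in [3]. They support using an explicit improvement threshold, as in [5, 10], well above the machine precision. With a fixed $\epsilon$ such as $10^{-2}$ in Step 5, the bound (3.2) agrees up to a constant with the one obtained for DF-SANE.

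We have not determined whether ANSRM converges generically for $L=2$, or whether Theorem 3.3 holds for $n\le2$. That theorem also uses the specific backtracking rule (2.3), and it makes no claim about arbitrarily chosen backtracking factors.
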